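# An I/O Upper Bound for Attention at Full Word Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact softmax attention on $n\times d$ matrices needs $\Omega(nd+n^2/M)$ transfers in real arithmetic with a cache of $M$ words. We ask whether this is also its cost at high finite precision, and show that it is not. Let a word have $w$ bits, let the inputs be $w$-bit fixed-point numbers in $[-1,1)$, and allow an output error of one unit in the last place. For $w\ge\log_2(2nd)$ and $M\ge Cd$, with $C$ an absolute constant, we give a straight-line program with
$$O\big(nd\,\Lambda^2+n^2d^2\Lambda^3/(Mw)\big)$$
transfers and $n^2d\,w^{O(1)}$ Boolean gates, where $\Lambda=\lceil\log_2(2d\min\{n,w\})\rceil$. This divides the quadratic term of FlashAttention by $w/\Lambda^3$. The cost is nearly linear once the cache has one bit for each input. For fixed $d$, and $M$ above a constant depending on $d$, we obtain $O((n+n^{2-1/d}/M)\log^3n)$ transfers uniformly over these word lengths.

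We also consider arbitrary $C^r$ maps from $[-1,1]^p$ to $[-1,1]^m$, with $1\le r\le p$ and unrestricted work in the cache. If $M\ge p/r+C$, then $O((p+m)\log^2 2p)$ transfers suffice for all large $w$. If $M<p/r$, some such map needs a number exponential in $w$.

## 1 Introduction

Let $Q,K,V$ be $n\times d$ matrices with entries in $[-1,1]$, and let $\beta$ be a positive integer. Write $q_i$ and $k_j$ for the rows of $Q$ and $K$. Attention returns the matrix $Y$ given by
$$W_{ij}=\exp(\beta\,q_i\cdot k_j),\qquad Y_{ic}=\frac{\sum_jW_{ij}V_{jc}}{\sum_jW_{ij}}.\tag{1}$$
The scale $\beta$ accounts for queries and keys with larger entries. A program is charged for each word it moves between slow memory and a cache of $M$ words.

Blocking, as in FlashAttention, costs $O(nd+n^2d^2/M)$ transfers [DFE+22]. For real words and the operations $+,-,\times,\div,\exp$, Mausberg proved a lower bound of $\Omega(nd+n^2/M)$ when $d\ge2$ and $M\ge d^2$ [Mau, Theorem 1.1]. His proof works on any open set of inputs, so it applies to the cube. For fixed $d\ge2$, the real-word cost is therefore $\Theta(n+n^2/M)$.

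A real word is usually read as an idealisation of a long finite word. We ask whether the lower bound supports that reading. Give each word $w$ bits, let the inputs use all of them, and require outputs accurate to the last place. The cache then holds at most $M$ inputs, however large $w$ is. Polynomial approximation helps when $w$ is small, but its number of features grows with $w$. One might therefore expect the cost to approach the real-word bound as $w\to\infty$. It is nearly linear instead.

**Theorem 1.1 (Attention at full precision).** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $d\ge1$, $w\ge\log_2(2\beta nd)$ and $M\ge Cd$, and put $\Lambda=\lceil\log_2(2\beta d\min\{n,w\})\rceil$. In the model of Section 2, some straight-line program evaluates (1) to one unit in the last place, on all $w$-bit fixed-point inputs in $[-1,1)$, with*
$$O\Big(nd\,\Lambda^2+\frac{n^2d^2}{M}\cdot\frac{\Lambda^3}{w}\Big)\tag{2}$$
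*transfers and $n^2d\,w^{O(1)}$ Boolean gates. The implied constants are absolute.*

*If $d$ and $\beta$ are fixed and $M$ exceeds a constant depending on them, then for every such $w$ there is a program with*
$$O\Big(\Big(n+\frac{n^{2-1/d}}{M}\Big)\log^3n\Big)\tag{3}$$
*transfers. Here the implied constant depends only on $d$ and $\beta$.*

The saving begins at the usual word length. If $w=\Theta(\log n)$, $\beta d=(\log n)^{O(1)}$ and $Mw\le nd$, then (2) improves on blocking by a factor $\Omega(\log n/(\log\log n)^3)$. If $Mw\ge nd$, then (2) is $O(nd\log^3(\beta nd))$. For fixed $d$, bound (3) shows that no admissible choice of $w$ as a function of $n$ restores the quadratic cost. We prove no matching lower bound for attention.

The nearly linear limit comes from smoothness alone. Write $\mathrm{IO}_w(f,M)$ for the least number of transfers needed to evaluate $f$ to one unit in the last place, with no limit on the number of gates.

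**Theorem 1.2 (The high-precision limit).** *There is an absolute constant $C$ such that the following hold for all integers $1\le r\le p$.*

*(a) If $M\ge p/r+C$, then every $C^r$ map $f:[-1,1]^p\to[-1,1]^m$ satisfies*
$$\limsup_{w\to\infty}\mathrm{IO}_w(f,M)\le C\,(p\log_22r+m)\log_M(M+p).$$

*(b) If $M<p/r$, then some $C^r$ function $f:[-1,1]^p\to[-1,1]$ satisfies $\mathrm{IO}_w(f,M)\ge2^{(p/r-M-o(1))w}$ as $w\to\infty$.*

Thus the cache size at which the cost stays bounded in $w$ is determined up to an additive constant. For an analytic map one may take $r=p$, and a cache of constant size suffices.

The upper bounds rest on the fact that shorter numbers allow more reuse. Suppose a blocked computation splits into $P$ independent *channels*, each using numbers $P$ times shorter. A channel fits $P$ times as many queries in the cache and scans $P$ times fewer words per block. The total quadratic cost falls by a factor $P$. Residues modulo primes give such channels for integer polynomials. Applied directly to the exponential, they lose the saving: its Taylor polynomial has degree about $w/\log w$, so the exact value has about $w^2/\log w$ bits.

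We cut each input into pieces of doubling length. Every channel receives the first piece in full and the other pieces as residues. A later piece is longer but contributes less to the input, so it is needed only to a low power. One truncation of a power series turns this into an integer formula whose value has $O(w)$ bits. The channels never communicate, and no full score is formed.

**Prior work.** Saha and Ye prove that blocking is optimal for $M\ge d^2$ among programs that compute the entries of $QK^{\mathsf T}$, with words from a sufficiently large finite field [SY24]. Our channels obtain only a coarse score and some residues, so that result does not apply to them. Alman and Song approximate attention by polynomial features [AS23], and Papp, Sobczyk and Zouzias analyse the transfers of that method [PSZ26]. Gupta, Huang, Saha, Xu and Ye obtain time $\tilde O(n^{2-1/d})$ for fixed $d$ and inverse-polynomial error [GHS+25]. These approximation bounds grow with the precision. We know of no earlier transfer bound for attention that is subquadratic in $n$ uniformly in the precision.

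The ingredients are classical. Pieces of doubling length come from Brent's algorithm for the exponential [Bre76] and the bit-burst method of Chudnovsky and Chudnovsky [CC90], where they save multiplication time. Chinese remaindering is used for parallel iterated products by Beame, Cook and Hoover [BCH86], and for multipoint evaluation by Kedlaya and Umans [KU11]. Closest in purpose, Ozaki, Uchino and Imamura use it to split a high-precision matrix product into independent low-precision products [OUI25]. Our contribution is such a splitting for nonpolynomial maps, and its consequences for I/O. The transposition in Appendix A is that of Floyd [Flo72] and Aggarwal and Vitter [AV88]. Part (b) of Theorem 1.2 adapts the entropy argument for Vitushkin's theorem on superpositions [Vit54, KT59], in which the ratio $p/r$ also appears.

## 2 The machine and its packed strings

The machine has $M$ fast words and an unbounded array of slow words, all of $w$ bits. The inputs occupy designated slow words, and all other words start at zero. A program is a fixed sequence of instructions of two kinds. A *transfer* loads or stores one word at a specified address. A *gate* overwrites one fast bit with a Boolean function of two fast bits. There are no branches or computed addresses, so the control carries no information about the input. The program may depend on all the size parameters.

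An input or output word represents a point of
$$\mathbb X_w=2^{1-w}\mathbb Z\cap[-1,1).$$
A program *evaluates* $f:[-1,1]^p\to[-1,1]^m$ if, for every $x\in\mathbb X_w^p$, each output is within $2^{1-w}$ of the corresponding coordinate of $f(x)$. It is enough to find a number within $2^{-w}$ of that coordinate and round it to a nearest point of $\mathbb X_w$.

**Lemma 2.1 (Computation in the cache).** *Any function of some fast bits can be written into other fast bits using one scratch bit and no transfers. If a fixed Turing machine computes the function in time $T$ and space $S$, counting its input, output and any hardwired constants, then $O(ST)$ gates and $O(S)$ scratch bits suffice.*

*Proof.* For the first claim, evaluate a disjunctive normal form one conjunction at a time. For the second, keep two consecutive configurations of the machine. Each is obtained from the previous one with $O(S)$ gates. □

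We call an operation *small* if a fixed machine performs it in space $O(w)$ and time $w^{O(1)}$. Examples are the school algorithms for arithmetic and modular inversion on $O(w)$-bit integers.

A *packed string* stores records of equal length consecutively, ignoring word boundaries. Reading or writing $s$ consecutive bits takes $O(1+s/w)$ transfers with a one-word buffer. Moving the bits into place takes $O(w)$ gates per transfer.

**Lemma 2.2 (Blocking).** *Let $M\ge8$. Two packed strings hold $n_1$ and $n_2$ records, each of at most $\rho\le Mw/8$ bits. Suppose that record $i$ of the first string can be updated from record $j$ of the second using at most $Mw/4$ scratch bits. Then all $n_1n_2$ updates can be made with*
$$O\Big(1+\frac{(n_1+n_2)\rho}{w}+\frac{n_1n_2\rho^2}{Mw^2}\Big)\tag{4}$$
*transfers.*

*Proof.* Load $\lfloor Mw/(4\rho)\rfloor$ records of the first string. Scan the second string, holding one record at a time, and then store the updated block. This leaves at least three words for buffers. There are at most $1+8n_1\rho/(Mw)$ blocks, and each scan costs $O(1+n_2\rho/w)$. Loading and storing the blocks costs $O(n_1\rho/w)$, plus a constant per block. □

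**Lemma 2.3 (Residue conversion).** *Fix an integer $\kappa\ge1$. Take $P$ distinct primes in $(2^h,2^{h+1})$, where $w\le Ph\le\kappa w$. Consider a list of $\nu\ge w/h$ integers of absolute value less than $2^{Ph-1}$, each stored in $\kappa$ words. It can be converted into $P$ packed strings, one listing the residues modulo each prime, with*
$$O\big(\nu\log_M(M+w/h)\big)$$
*transfers and $\nu w^{O(1)}$ gates. The inverse conversion has the same cost. The implied constants and the required minimum of $M$ depend only on $\kappa$.*

The proof is a matrix transposition and is given in Appendix A. For $h\ge5$, the interval $(2^h,2^{h+1})$ contains at least $2^h/(2h)$ primes [RS62, Corollary 3].

## 3 The pieces of a word

Fix an integer $b\ge2$, and let $L\ge1$ be least with $2^Lb\ge w$. Either $L=1$ or $2^{L-1}b<w$, so
$$Lb\le2^{L-1}b\le\max\{w,b\}.\tag{5}$$
For $x\in\mathbb X_w$ and $0\le a\le L$, let $x^{[a]}$ be $x$ rounded down to a multiple of $2^{-2^ab}$. Then $x^{[L]}=x$. The *coarse part* of $x$ is $\bar x=x^{[0]}\in[-1,1)$. Its *pieces* are the integers
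$$X_0=2^b\bar x,\qquad X_a=2^{2^ab}\big(x^{[a]}-x^{[a-1]}\big)\quad(1\le a\le L).$$
They satisfy $-2^b\le X_0<2^b$ and $0\le X_a<2^{2^{a-1}b}$. Define
$$\xi_x(U)=\sum_{a=1}^LX_aU^{2^{a-1}},\qquad u=4^{-b}.$$
Telescoping gives
$$x=\bar x+\xi_x(u).\tag{6}$$
For vectors, these definitions apply to each coordinate. For a power series $F$ in $U$, let $[U^g]F$ be its $g$-th coefficient and put
$$T_DF=\sum_{g<D}u^g\,[U^g]F.$$

**Lemma 3.1 (Truncation).** *Let $\Delta$ be the complex disc $|U|\le2^{-3b/2}$, which contains $u$. On $\Delta$,*
$$|\xi_x|\le2^{1-b/2}\le1.$$
*If $F$ is entire and $|F|\le B$ on $\Delta$, then $|F(u)-T_DF|\le2B\,2^{-bD/2}$.*

*Proof.* Put $\theta=2^{-b/2}\le1/2$. On $\Delta$, the $a$-th term of $\xi_x$ has modulus at most $(2^b|U|)^{2^{a-1}}\le\theta^{2^{a-1}}$. These bounds sum to at most $2\theta$. The ratio of $u$ to the radius of $\Delta$ is $\theta$, so Cauchy's estimate gives $|u^g[U^g]F|\le B\theta^g$. Sum over $g\ge D$. □

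Each additional term of $T_D$ gains $b/2$ bits of accuracy and, in our applications, adds $O(b)$ bits to the denominator. Accuracy $2^{-w}$ will therefore need only $O(w)$-bit integers. Pieces of equal length would also have this property, but every channel would then receive about $w/b$ residues per input. Doubling reduces that number to $L+1$.

## 4 Integer attention weights

Assume the hypotheses of Theorem 1.1, and set
$$t=2w+8,\qquad b=\Big\lceil\frac{w}{nd}\Big\rceil+2\Lambda+6,\qquad D=\Big\lceil\frac{2t}{b}\Big\rceil,\qquad Z=D!\,8^{bD}.\tag{7}$$
We have $n\le2^w$ and $\Lambda\le w$, so $b\le9w$. Also $w/b\le\min\{w,nd\}\le2^{\Lambda-1}$ and $2t\le20w$. It follows that
$$L\le\Lambda,\qquad 2t\le bD\le29w,\qquad D\le21\cdot2^{\Lambda-1}\le2^b,\qquad6\beta d\le2^{b/2}.\tag{8}$$

**Lemma 4.1 (Normalisation).** *Let $a_j\ge0$ have sum $A>0$, and suppose $\sum_j|\tilde a_j-a_j|\le2^{-w-2}A$. Then $\sum_j\tilde a_j>0$. For any $z_j\in[-1,1]$, the averages of the $z_j$ with weights $a_j$ and $\tilde a_j$ differ by at most $2^{-w}$.*

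*Proof.* Let $y$ be the first average. Then
$$\sum_j\tilde a_j(z_j-y)=\sum_j(\tilde a_j-a_j)(z_j-y),$$
which has absolute value at most $2^{-w-1}A$. Divide by $\sum_j\tilde a_j\ge A/2$. □

Define the coarse scores, their row maxima, and a polynomial correction by
$$\bar s_{ij}=\beta\,\bar q_i\cdot\bar k_j,\qquad\mu_i=\max_j\bar s_{ij},\qquad\eta_{ij}=\beta\big(\bar q_i\cdot\xi_{k_j}+\xi_{q_i}\cdot\bar k_j+\xi_{q_i}\cdot\xi_{k_j}\big).$$
By (6),
$$e^{-\mu_i}W_{ij}=e^{\bar s_{ij}-\mu_i}\,e^{\eta_{ij}(u)}.\tag{9}$$
We replace each factor on the right by an integer.

For the first factor, fix a small routine that takes a dyadic number $z\le0$ and returns an integer within $1$ of $2^te^z$. It returns $0$ if $z\le-t$. Otherwise it sums $O(t)$ Taylor terms with $O(t)$ guard bits and rounds. Let $H_{ij}$ be its result for $z=\bar s_{ij}-\mu_i$. Every channel will run this same routine on this same argument.

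For the second factor, put $E_{ij}=Z\,T_De^{\eta_{ij}}$. Finally, let $v_{j0}=2^{w-1}$ and $v_{jc}=2^{w-1}V_{jc}$ for $1\le c\le d$, and define
$$N_{ic}=\sum_jH_{ij}E_{ij}v_{jc}\qquad(0\le c\le d).\tag{10}$$

**Proposition 4.2 (The integer formula).** *The numbers $E_{ij}$ and $N_{ic}$ are integers, and $|N_{ic}|\le2^{5bD}$. Moreover, $N_{i0}>0$ and*
$$|N_{ic}/N_{i0}-Y_{ic}|\le2^{-w}\qquad(1\le c\le d).$$

*Proof.* Write $\eta=\eta_{ij}$. The polynomial $2^b\eta$ has integer coefficients and no constant term. For $g<D$,
$$Zu^g[U^g]e^\eta=\sum_{a=0}^g\frac{D!}{a!}\,2^{3bD-2bg-ba}\,[U^g](2^b\eta)^a.$$
Every term on the right is an integer. Hence so are $E_{ij}$ and $N_{ic}$.

Lemma 3.1 and (8) give $|\eta|\le3\beta d\,2^{1-b/2}\le1$ on $\Delta$. Thus $|e^\eta|\le3$ there, and
$$|T_De^\eta-e^{\eta(u)}|\le6\cdot2^{-t}.$$
Fix $i$, and put $a_j=e^{-\mu_i}W_{ij}$ and $\tilde a_j=H_{ij}E_{ij}/(2^tZ)$. Since $|2^{-t}H_{ij}|\le2$, equation (9) gives
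$$|\tilde a_j-a_j|\le2\cdot6\cdot2^{-t}+3\cdot2^{-t}=15\cdot2^{-t}.$$
An index attaining $\mu_i$ has $a_j\ge e^{-1}>1/3$, whereas $15n2^{-t}\le2^{-w-2}/3$. Lemma 4.1 now gives the positivity and the error bound.

Finally, $|\tilde a_j|\le4$, so $|N_{ic}|\le4n\,2^{t+w-1}Z\le2^{2t}Z$. By (8), $2^{2t}\le2^{bD}$ and $Z\le2^{4bD}$. □

The *query record* of row $i$ consists of the pieces of $q_i$, the integer $4^b\mu_i$, and $d+1$ accumulators that start at zero. The *key record* of row $j$ consists of the pieces of $k_j$ and the integers $v_{j0},\dots,v_{jd}$.

**Lemma 4.3 (One pair in one channel).** *Let $\ell\in(2^{4b},2^{4b+1})$ be prime. Given the two records modulo $\ell$, the terms $H_{ij}E_{ij}v_{jc}$ can be added to the accumulators modulo $\ell$ using $O(w)$ scratch bits and $d\,w^{O(1)}$ gates.*

*Proof.* The leading pieces and $4^b\mu_i$ have absolute value at most $\beta d4^b\le2^{3b}<\ell/2$. Their residues therefore determine them exactly.

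Visit the $d$ coordinates in turn. Accumulate the exact integer $4^b\bar s_{ij}$ and the coefficients $\eta_g=[U^g]\eta_{ij}$ modulo $\ell$, for $g<D$. One coordinate supplies $2(L+1)$ residues, and the running sums occupy $O(bD)$ bits. By (5) and (8), each step is small. The fixed routine now gives $H_{ij}$ exactly.

Differentiating $e^{\eta_{ij}}$ shows that its coefficients $e_g$ satisfy
$$e_0=1,\qquad g\,e_g=\sum_{a=1}^ga\,\eta_a\,e_{g-a}.$$
For $g<D$, all denominators involved are products of powers of two and positive integers below $D$. They are invertible modulo $\ell$, because $\ell$ is odd and exceeds $D$. The recurrence can thus be run modulo $\ell$, and it yields the residue of $E_{ij}=Z\sum_{g<D}u^ge_g$. This operation is small, as is each of the $d+1$ accumulator updates. □

*Proof of bound (2).* Take $h=4b$ and $P=2D$. There are $P$ primes in $(2^h,2^{h+1})$, since $2^{4b}/(8b)\ge2^{b+1}\ge P$. By (8), $w\le Ph\le232w$, so $P=O(w/b)$. All record entries and all $N_{ic}$ have absolute value less than $2^{Ph-1}$.

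Modulo one prime, a record has at most $\rho$ bits, where $\rho=\Theta(dLb)$. By (5), $\rho=O(dw)$. Thus $M\ge Cd$, for a suitable absolute $C$, meets the space requirements of Lemmas 2.2 and 2.3. The program has four stages.

1. Pack the leading pieces of $Q$ and $K$. Compute every $4^b\mu_i$ by Lemma 2.2, keeping a running maximum with each query.
2. Form the query and key records. Convert each of these two lists to residues by Lemma 2.3.
3. For each prime, apply Lemma 2.2 with the update of Lemma 4.3.
4. Convert the query records back. Their accumulators now hold the integers $N_{ic}$. Round each $N_{ic}/N_{i0}$ to $\mathbb X_w$ and store it.

Proposition 4.2 shows that the outputs are accurate. Each converted list has between $nd$ and $O(ndL)$ entries, and $nd\ge w/h$. Since $w/h\le2^\Lambda$, the conversions cost $O(nd\Lambda^2)$ transfers. This also covers packing, forming the records, and rounding.

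By (4), the third stage costs
$$O\Big(\frac wb\Big(1+\frac{ndLb}{w}+\frac{n^2d^2L^2b^2}{Mw^2}\Big)\Big)=O\Big(ndL+\frac{n^2d^2L^2b}{Mw}\Big).$$
The blocking in the first stage is within the bound for one channel. Substituting $L\le\Lambda$ and $b\le w/(nd)+9\Lambda$ gives (2). There are $n^2$ pair updates in each of $O(w)$ passes, so the number of gates is $n^2d\,w^{O(1)}$. □

## 5 A bound uniform in the precision

For short words we use the polynomial features of [AS23]. There are $O(w^d)$ of them, and passing to residues removes one factor of $w$ from their cost. The resulting bound meets (2) at $w=n^{1/d}$.

*Proof of bound (3).* All constants in this proof may depend on $d$ and $\beta$. If $w\ge n^{1/d}$, then (2) implies (3). It also does so if $w$ is below a constant, since $n\le2^w$. Assume therefore that $w$ is large and $w<n^{1/d}$. Keep $t$, $b$ and $L$ from Section 4. Now $b=\Theta(\log w)$ and $L=O(\log w)$.

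Put $R=\beta d$. On $[-R,R]$, the degree-$G$ Taylor polynomial of the exponential has error at most $e^R(eR/(G+1))^{G+1}$. Choose $G=O(w/\log w)$ to make this at most $2^{-t}e^{-R}$. At $\beta\,q\cdot k$, the polynomial equals
$$\sum_{|\alpha|\le G}\gamma_\alpha q^\alpha k^\alpha,\qquad\gamma_\alpha=\frac{\beta^{|\alpha|}}{\alpha!},\qquad\sum_\alpha\gamma_\alpha\le e^R,$$
where $\alpha$ ranges over multi-indices of length $d$. Their number is $J=O(w^d)=O(n)$.

For $x\in\mathbb X_w^d$, define $\phi_\alpha(x)=T_D\big((\bar x+\xi_x)^\alpha\big)$, with $D$ to be chosen anew. The polynomial being truncated has modulus at most $2^G$ on $\Delta$. By Lemma 3.1, some $D=O(w/b)$ gives
$$|\phi_\alpha(x)-x^\alpha|\le\delta:=2^{-t}e^{-2R}.$$
Set $\widetilde W_{ij}=\sum_\alpha\gamma_\alpha\phi_\alpha(q_i)\phi_\alpha(k_j)$. Then
$$|\widetilde W_{ij}-W_{ij}|\le2^{-t}e^{-R}+3\delta e^R\le4\cdot2^{-t}W_{ij},$$
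so Lemma 4.1 applies to these weights.

The number $\Phi_\alpha(x)=2^{bG}4^{bD}\phi_\alpha(x)$ is a polynomial with integer coefficients in the pieces of $x$. Also $G!\gamma_\alpha$ is an integer. Define integers
$$S_{\alpha c}=\sum_j\Phi_\alpha(k_j)v_{jc},\qquad N'_{ic}=\sum_\alpha G!\gamma_\alpha\,\Phi_\alpha(q_i)S_{\alpha c}.\tag{11}$$
Then
$$N'_{ic}=G!\,\big(2^{bG}4^{bD}\big)^2\sum_j\widetilde W_{ij}v_{jc}.$$
Hence $N'_{ic}/N'_{i0}$ is within $2^{-w}$ of $Y_{ic}$. These integers have $O(w)$ bits, because $G\log G$, $bG$ and $bD$ are all $O(w)$. They are determined by $P=\Theta(w/b)$ primes in $(2^{4b},2^{4b+1})$. That interval contains at least $w^2$ primes, which is enough for large $w$.

Convert the records as before, omitting $\mu_i$. In a channel, computing $\Phi_\alpha$ is small: it takes at most $G$ multiplications in $\mathbb F_\ell[U]/(U^D)$, an evaluation at $u$, and a scaling. Apply Lemma 2.2 first to accumulate the $S_{\alpha c}$ from the keys, in $J$ initially zero records. Apply it again to accumulate the $N'_{ic}$ from those records. All records have $O(Lb)$ bits. The channels together cost
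$$O\Big(w+nL+\frac{nJL^2b}{Mw}\Big)=O\Big(n\log n+\frac{nw^{d-1}}{M}\log^3n\Big).$$
The conversions and rounding add $O(n\log^2n)$. Since $w^{d-1}\le n^{1-1/d}$, this proves (3). □

## 6 Smooth maps and the cache threshold

For a general $C^r$ map, we keep about $w/r$ leading bits of every input in the cache. They occupy about $p/r$ words and determine a sufficiently accurate Taylor polynomial. The remaining bits pass through the cache as residues.

*Proof of Theorem 1.2(a).* Let $w$ be large in terms of $f$. Put
$$b=\lfloor w/r+w/p\rfloor,\qquad D=\lceil4w/b\rceil.$$
Then $w/r\le b\le2w$, so $L\le\log_22r$ and $4w\le bD\le6w$. Also $rb-w\to\infty$. Each coordinate of $x-\bar x$ lies in $[0,2^{-b})$. Taylor's theorem and (6) give, for $1\le i\le m$,
$$f_i(x)=\sum_{|\alpha|<r}c_{i\alpha}(\bar x)\,\xi_x(u)^\alpha+O_f(2^{-rb}),\qquad c_{i\alpha}=\frac{\partial^\alpha f_i}{\alpha!}.$$
Define
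$$N_i=\sum_{|\alpha|<r}\big\lfloor4^wc_{i\alpha}(\bar x)\big\rfloor\cdot4^{bD}\,T_D\big(\xi_x^\alpha\big).\tag{12}$$
Lemma 3.1 gives $|\xi_x(u)^\alpha|\le1$ and $|T_D(\xi_x^\alpha)-\xi_x(u)^\alpha|\le2\cdot4^{-w}$. The number of terms and the sizes of the $c_{i\alpha}$ are bounded independently of $w$ and $x$. Consequently,
$$\big|4^{-w-bD}N_i-f_i(x)\big|=O_f\big(2^{-rb}+4^{-w}\big)\le2^{-w}$$
for large $w$. In particular, $|N_i|\le2^{14w+1}$.

For fixed $\bar x$, formula (12) is an integer polynomial in the $pL$ pieces other than the leading ones. Thus $N_i\bmod\ell$ is a function of $\bar x$ and the residues of those pieces modulo $\ell$.

Take $h=\lceil w/(pL)\rceil$ and $P=\lceil16w/h\rceil\le16pL$. Then $16w\le Ph\le17w$. There are enough primes in $(2^h,2^{h+1})$, since $h\to\infty$ while $P$ stays bounded. Convert the $pL$ pieces by Lemma 2.3. Each resulting string has $pL(h+1)\le2w$ bits.

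Now read the inputs again and retain their leading pieces. These occupy
$$p(b+1)\le(p/r+2)w$$
bits. For each prime, load its string and write a packed string of the residues of $N_1,\dots,N_m$, followed by $pL$ zeros. Lemma 2.1 produces this string one word at a time. All of this fits in $p/r+O(1)$ fast words and takes $O(pL+m)$ transfers.

Finally, convert the $m+pL\ge w/h$ integers back, rescale and round. The conversions cost $O((pL+m)\log_M(M+pL))$. Since $L\le\log_22r\le p$, this is within the stated bound. □

*Proof of Theorem 1.2(b).* Fix a smooth $\psi:\mathbb R^p\to[0,1]$ supported in $[-1/3,1/3]^p$, with $\psi(0)=1$. For large $w$, let $\delta_w$ be the least power of two that is at least $(w^22^{-w})^{1/r}$. Let $S_w$ consist of the points $z\in\delta_w\mathbb Z^p$ for which $z+[-\delta_w,\delta_w]^p$ lies in the box $(\frac1{w+1},\frac1w)^p$. Then $S_w\subseteq\mathbb X_w^p$ and $|S_w|=2^{(p/r-o(1))w}$. For $A\subseteq S_w$, put
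$$f_{w,A}(x)=2^{3-w}\sum_{z\in A}\psi\Big(\frac{x-z}{\delta_w}\Big).$$
The bumps have disjoint supports, so all derivatives of order at most $r$ are $O(2^{-w}\delta_w^{-r})=O(w^{-2})$. On $S_w$, the function is $2^{3-w}$ times the indicator of $A$. This gap exceeds twice the permitted error. A given program is therefore accurate on $S_w$ for at most one set $A$.

The behaviour of a program with $I$ transfers is determined by those transfers and by the map applied to the cache before each of them. After renaming, it uses at most $p+1+I$ slow addresses. The number of behaviours is thus at most
$$\Big(2M(p+1+I)\,2^{Mw2^{Mw}}\Big)^I.$$
Programs with fewer transfers are included, by appending loads. For
$$I=\Big\lfloor\frac{|S_w|}{3Mw2^{Mw}}\Big\rfloor=2^{(p/r-M-o(1))w}$$
and large $w$, the count is less than $2^{|S_w|}$. Choose a set $A_w$ for which none of these programs is accurate on $S_w$.

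Let $f=\sum_{w\ge w_0}f_{w,A_w}$, with $w_0$ large. The series converges in $C^r$ because $\sum w^{-2}$ converges. Its terms are supported in disjoint boxes, so $f$ takes values in $[0,1]$ and agrees with $f_{w,A_w}$ on $S_w$. Hence $\mathrm{IO}_w(f,M)>I$ for every $w\ge w_0$. □

## 7 What the derivative field does not measure

The real-word argument bounds the transfers below by $\tau_1(f)/(4M)-M$, where $\tau_1(f)$ is the transcendence degree of the Jacobian entries over the rational input field [Mau, Theorem 3.2]. For attention, $\tau_1(Y)=n(n-1)$ [Mau, Proposition 4.2]. No inequality of this form holds in the limit of long words.

**Corollary 7.1.** *Fix $M\ge C+1$, with $C$ as in Theorem 1.2. There are no constants $c,c'>0$ such that every analytic map between cubes satisfies*
$$\limsup_{w\to\infty}\mathrm{IO}_w(f,M)\ge c\,\tau_1(f)-c'.$$

*Proof.* Take attention with $d=2$ and $\beta=1$, so that $p=6n$ and $m=2n$. Theorem 1.2(a) with $r=p$ bounds the left side by $O(n\log^2n)$. The right side grows quadratically. □

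The real-word theorem is unaffected. Its proof describes each stretch of an execution by a Jacobian, and taking residues of the digits of a word admits no such description. Our programs do not evade the bound by packing many inputs into one word, since each input already fills a word. They place a small part of many inputs in the cache at once.

The results concern fixed-point numbers. Bound (2) gives no saving when $\log\beta$ is comparable to $w$, and we claim no gain at hardware word lengths. We do not know whether the factor $w$ in (2), or the exponent in (3), is best possible.

## A Transposition and residue conversion

*Proof of Lemma 2.3.* The list of primes, and the list of the $P$ residues of one integer, each occupy $O(w)$ bits. Computing the residues is small. So is the inverse operation. Given a solution $y$ modulo the product $\Pi$ of the primes already used, and the next residue $y_\ell$, replace $y$ by
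$$y+\Pi\big((y_\ell-y)\Pi^{-1}\bmod\ell\big).$$
At the end, take the representative of least absolute value. It is the original integer because the product of the primes exceeds $2^{Ph}$. Treating all $\nu$ integers takes $O(\nu)$ transfers.

It remains to transpose a packed $\nu\times P$ array of fields of $h+1$ bits. If $h+1>w$, move the fields one at a time, at a total cost of $O(\nu P(h+1)/w)=O(\nu)$.

Otherwise, let $k$ be the largest power of two with $k(h+1)\le w$. Both dimensions are at least $k$, so the array is covered by at most $4\nu P/k^2$ tiles of size $k\times k$, padded with zeros. Copy a tile into $k$ slow words, one for each row. A field now has a word index and a position within its word, each of $\log_2k$ bits. Transposing the tile exchanges these two indices.

Put $a=\lfloor\log_2(M/2)\rfloor\ge1$. One pass exchanges up to $a$ bits of the word index with the corresponding bits of the position. It moves fields only within groups of at most $2^a\le M/2$ words. Load each group, rearrange it into the other half of the cache, and store it. A pass costs $2k$ transfers, and $\lceil(\log_2k)/a\rceil$ passes suffice. Copying the tile to its destination costs a further $O(k)$.

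Since $\nu P/k\le2\nu P(h+1)/w=O(\nu)$, the total is $O(\nu(1+\log_Mk))$ transfers. The rearrangements use $O(w)$ gates per transfer. □

## AI methodology

This paper was written by Claude, an AI model. Its proofs have not been formalised or refereed.
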